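\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}

\title{2D Eigenvalue Problem:\\ Prescribed Solutions and Their Number on Monotone Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2D-eigenvalues of an $n\times n$ Hermitian pair $(A,C)$ are the stationary points of the eigencurves of $A-\mu C$. Su, Lu and Bai proved that they exist and characterized when they are finitely many. We study how much can be said about their position. If $n$ is free, a nonempty finite planar set is the set of all 2D-eigenvalues of some pair if and only if it has a unique highest and a unique lowest point. If $n$ is fixed, a curve whose chords have slopes in $[a,b]$, where $0<a\le b$, contains at most $(b/a)n$ 2D-eigenvalues, and the constant $b/a$ is optimal. This bound comes from a trace inequality for eigenvectors taken along the curve, which we prove with an obstacle problem on the positive semidefinite cone. Together the two results show that any $N\ge2$ points of distinct heights are realized by a pair of order $N$, and that no smaller order suffices on a nonempty open set of configurations.
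\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A,C\in\mathbb C^{n\times n}$ be Hermitian, with $C$ indefinite. The two dimensional eigenvalue problem (2DEVP) of Su, Lu and Bai \cite{SLB} asks for $\mu,\lambda\in\mathbb R$ and $x\in\mathbb C^n$ such that
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1.
\end{equation}
Such a point $(\mu,\lambda)$ is a \emph{2D-eigenvalue}, and we call $\lambda$ its \emph{height}. We write $\Sigma(A,C)\subset\mathbb R^2$ for the set of all 2D-eigenvalues and call $n$ the \emph{order} of the pair.

Every local extremum of an eigenvalue of $A-\mu C$ lies in $\Sigma(A,C)$, so this set holds all the candidates in eigenvalue optimization problems such as the distance to instability. It is proved in \cite{SLB} that $\Sigma(A,C)$ has a highest and a lowest point, and that it is finite unless some eigencurve is a horizontal line. The sequels \cite{LSB2,LSB3} treat algorithms. Plestenjak \cite{Ple} extended the problem to general bivariate pencils, which generically have $n(n-1)$ complex solutions. These results leave open which configurations of points can occur.

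Restrictions are known for points that lie exactly on a line or an algebraic curve. Crossings of eigencurves with a line are controlled by inertia; see \cite{GLR}, and \cite{BV} for Sturm--Liouville problems. B\'ezout's theorem bounds the crossings with an algebraic curve. These counts do not carry over to points that are merely close to a line. Indeed, $N$ points in general position lie only on curves of degree about $\sqrt{2N}$ or more, and B\'ezout's theorem then gives only $N=O(n^2)$. Counting parameters also suggests that there is no obstruction. The polynomial $\det(\lambda I-A+\mu C)$ has $n(n+3)/2$ coefficients besides the leading one, and a 2D-eigenvalue imposes two conditions, so one might expect order $n\approx2\sqrt N$ to accommodate $N$ generic points.

We prove the following results, which to our knowledge are new.
\begin{enumerate}
\item A nonempty finite set equals some $\Sigma(A,C)$ if and only if it has a unique highest and a unique lowest point (Theorem~\ref{thm:inverse}). Thus, when the order is free, the description of finite solution sets in \cite{SLB} can be improved by the word ``unique'' and by nothing else.
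\item If all chords between $N$ 2D-eigenvalues have slopes in $[a,b]$, where $0<a\le b$, then
\begin{equation}\label{eq:main}
N\le \frac ba\,n
\end{equation}
(Theorem~\ref{thm:count}). For no value of $b/a$ can the constant be lowered. Some restriction on the slopes is needed for a linear bound, since an increasing curve can contain $\lfloor(n+1)^2/4\rfloor$ 2D-eigenvalues when $n\ge3$ (Corollary~\ref{cor:M}).
\item Order $N$ suffices to realize $N\ge2$ points of distinct heights, and it is necessary on a nonempty open set of configurations (Corollary~\ref{cor:order}). So the parameter count is wrong there. If heights may repeat and $N\ge3$, the worst-case order lies between $3N-8$ and $3N-6$.
\end{enumerate}

The main tool is the trace inequality of Theorem~\ref{thm:trace}. Its proof adapts to matrices an idea of Ouyang, Spector and Stockdale \cite{OSS}, who used an obstacle problem to obtain a dimension-free weak type bound for Riesz transforms. In our argument the chord slopes act as a Schur multiplier of divided differences. Such multipliers are known to be of weak type $(1,1)$ \cite{CPSZ}, but we do not use that theorem.

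Section~\ref{sec:param} collects the facts we need from \cite{SLB}. Section~\ref{sec:small} solves the inverse problem in orders two and three, and Section~\ref{sec:inverse} assembles these small pairs. Section~\ref{sec:trace} proves the trace inequality. Section~\ref{sec:number} derives \eqref{eq:main} and its sharpness. Two applications follow in Section~\ref{sec:app}, and Section~\ref{sec:concl} concludes.

\section{The associated parameter eigenvalue problem}\label{sec:param}

The \emph{sorted eigencurves} $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ are the ordered eigenvalues of $A-\mu C$. By Rellich's theorem the eigenvalues can also be labeled as real analytic functions $\widetilde\lambda_1,\dots,\widetilde\lambda_n$ on $\mathbb R$, which we call the \emph{analytic eigencurves}.

\begin{theorem}[{\cite[Sections 5 and 6]{SLB}}]\label{thm:known}
Let $A,C$ be Hermitian, with $C$ indefinite.
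\begin{enumerate}
\item[(i)] A point is a 2D-eigenvalue if and only if, among the analytic eigencurves through it, one has slope $\ge0$ and one, possibly the same, has slope $\le0$ there.
\item[(ii)] Every local minimum or maximum of a sorted eigencurve is a 2D-eigenvalue.
\item[(iii)] As $|\mu|\to\infty$, we have $\lambda_1(\mu)\to+\infty$ and $\lambda_n(\mu)\to-\infty$. Every 2D-eigenvalue has height between $\max_\mu\lambda_n(\mu)$ and $\min_\mu\lambda_1(\mu)$.
\item[(iv)] If $C$ is nonsingular, then $\Sigma(A,C)$ is finite.
\end{enumerate}
\end{theorem}

To avoid confusion with eigencurves, we denote individual points by $P_j=(\mu_j,t_j)$.

\begin{definition}
Points $P_1,\dots,P_N$ with distinct $\mu_j$ form an \emph{$[a,b]$-chain} if
\[
s_{ij}:=\frac{t_i-t_j}{\mu_i-\mu_j}\in[a,b]\qquad\text{for all } i\ne j.
\]
\end{definition}

When the $\mu_j$ are sorted, it is enough to check consecutive points. Replacing $(\mu,C)$ by $(-\mu,-C)$ turns results on increasing chains into results on decreasing ones.

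\section{2-by-2 and 3-by-3 2DEVPs}\label{sec:small}

Example~2 of \cite{SLB} exhibits a 2D-eigenvalue of a 3-by-3 pair that is an inflection point of the middle eigencurve and not an extremum. We show that such a point can be placed anywhere between the heights of two prescribed extreme points, with no further solutions.

\begin{theorem}\label{thm:block}
Let $k\in\{2,3\}$, let $P_1,\dots,P_k$ have heights $t_1>\dots>t_k$, and let $\delta>0$. There is a real symmetric pair of order $k$, with $C$ nonsingular and indefinite and $\|C\|\le\delta$, that has the following properties.
\begin{enumerate}
\item[(i)] The eigenvalues of $A-\mu C$ are simple for every real $\mu$, and $\lambda_i(\mu_i)=t_i$ for all $i$.
\item[(ii)] The sign of $\lambda_1'(\mu)$ is that of $\mu-\mu_1$, and the sign of $\lambda_k'(\mu)$ is that of $\mu_k-\mu$.
\item[(iii)] If $k=3$, then $\lambda_2'(\mu_2)=0$ and $\lambda_2'(\mu)>0$ for $\mu\ne\mu_2$.
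\end{enumerate}
In particular, $\Sigma(A,C)=\{P_1,\dots,P_k\}$.
\end{theorem}

\begin{proof}
For $i\ne j$, let
\[
\ell_{ij}(\mu,\lambda)=\mu-\mu_i-\frac{\mu_i-\mu_j}{t_i-t_j}(\lambda-t_i).
\]
This function vanishes at $P_i$ and $P_j$, and $\ell_{ij}=\ell_{ji}$. Let $\Gamma=(\gamma_{ij})$ be symmetric with zero diagonal and positive off-diagonal entries. These entries are chosen below and stay bounded as $\epsilon\downarrow0$. Define a symmetric matrix $M(\mu,\lambda)$ by
\[
M_{ii}=\lambda-t_i,\qquad M_{ij}=\epsilon\gamma_{ij}\ell_{ij}(\mu,\lambda)\quad(i\ne j).
\]
Then $M=\lambda G+\epsilon\mu\Gamma-A'$, with $G=I+O(\epsilon)$ and $A'=\diag(t_i)+O(\epsilon)$. For small $\epsilon>0$ put
\[
A=G^{-1/2}A'G^{-1/2},\qquad C=\epsilon\,G^{-1/2}\Gamma G^{-1/2}.
\]
The matrix $\Gamma$ is nonsingular and has trace zero, so $C$ is nonsingular and indefinite. Also $\|C\|\le\delta$ for small $\epsilon$.

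Since $M(P_i)e_i=0$ and $e_i^T\Gamma e_i=0$, each $P_i$ is a 2D-eigenvalue. Moreover $A-\mu_iC=\diag(t_1,\dots,t_k)+O(\epsilon)$, so $t_i$ is its $i$th eigenvalue and is simple.

The polynomial $f=\det M$ is a constant multiple of $\prod_i(\lambda-\widetilde\lambda_i(\mu))$. Hence $f=\partial_\mu f=0$ at every multiple eigenvalue and at every point where an eigencurve has slope zero. We claim that $\Gamma$ can be chosen so that
\begin{equation}\label{eq:only}
P_1,\dots,P_k\ \text{ are the only real solutions of }\ f=\partial_\mu f=0.
\end{equation}
For $k=2$, take $\gamma_{12}=1$. Then $f=(\lambda-t_1)(\lambda-t_2)-\epsilon^2\ell_{12}^2$, and \eqref{eq:only} is immediate.

For $k=3$, translate so that $P_2=(0,0)$, and write $t_1=\alpha>0$, $t_3=-\beta<0$ and $d=\ell_{13}(0,0)$. Expanding the determinant gives
\[
f(\mu,0)=\epsilon^2\mu^2\bigl[2\epsilon\gamma_{12}\gamma_{13}\gamma_{23}(\mu+d)+\alpha\gamma_{23}^2-\beta\gamma_{12}^2\bigr].
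\]
Take $\gamma_{23}=\sqrt\beta$ and $\gamma_{13}=\sqrt{\alpha+\beta}$. Let $\gamma_{12}=\sqrt\alpha+O(\epsilon)$ be the positive number for which the bracket vanishes at $\mu=0$. Then $f(\mu,0)$ is a nonzero multiple of $\mu^3$.

Regard $f$ as a cubic in $\tau=\epsilon\mu$. Its leading coefficient is the constant $\det\Gamma$, and its discriminant $\Delta_\epsilon(\lambda)$ has degree at most six. The discriminant vanishes at $\alpha$ and $-\beta$. It vanishes at least twice at $0$, because the three lower coefficients of the cubic vanish there. As $\epsilon\to0$, the cubic tends coefficientwise to
\[
2\sqrt{\alpha\beta(\alpha+\beta)}\,\tau^3-2(\alpha+\beta)\lambda\tau^2+\lambda(\lambda-\alpha)(\lambda+\beta),
\]
whose discriminant is
\[
4(\alpha+\beta)\lambda^2(\lambda-\alpha)(\lambda+\beta)\,q(\lambda),\qquad
q(\lambda)=8(\alpha+\beta)^2\lambda^2-27\alpha\beta(\lambda-\alpha)(\lambda+\beta).
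\]
The quadratic $q$ has discriminant $-135\alpha^2\beta^2(\alpha+\beta)^2<0$. So for small $\epsilon$ the remaining two roots of $\Delta_\epsilon$ are nonreal. A cubic has at most one multiple root, and \eqref{eq:only} follows.

By \eqref{eq:only}, the eigenvalues are always simple and $\lambda_i'$ vanishes exactly at $\mu_i$. Theorem~\ref{thm:known}(iii) then gives (ii). If $k=3$, then $\det\Gamma>0$ and $\tr\Gamma=0$, so $C$ has one positive and two negative eigenvalues. Thus $\lambda_2(\mu)\to\pm\infty$ as $\mu\to\pm\infty$, which gives (iii).
\end{proof}

\section{Existence of pairs with prescribed 2D-eigenvalues}\label{sec:inverse}

\begin{theorem}\label{thm:inverse}
Let $S\subset\mathbb R^2$ consist of $N$ points, $1\le N<\infty$. Then $S=\Sigma(A,C)$ for some Hermitian pair with $C$ indefinite if and only if $S$ has a unique highest and a unique lowest point. In that case the pair can be taken real symmetric, with $C$ nonsingular, and of order
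\begin{enumerate}
\item[(i)] $2$, if $N=1$;
\item[(ii)] $N$, if $N\ge2$ and the heights are distinct;
\item[(iii)] $3N-6$, if $N\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Sigma(A,C)$ is finite. Let $\mu^*$ minimize $\lambda_1$, and put $t^*=\lambda_1(\mu^*)$. By Theorem~\ref{thm:known}, $(\mu^*,t^*)$ is a highest 2D-eigenvalue. Assume that $(\mu',t^*,x)$ solves \eqref{eq:2devp} with $\mu'\ne\mu^*$. Then $x^H(A-\mu^*C)x=t^*=\lambda_1(\mu^*)$, so $(A-\mu^*C)x=t^*x$. Subtracting the two eigenvalue equations gives $Cx=0$. Hence $(\mu,t^*)$ is a 2D-eigenvalue for every $\mu$, a contradiction. The lowest point is treated in the same way.

Conversely, for $N=1$ take $C=\diag(1,-1)$ and $A=t_1I+\mu_1C$. In the other cases we use direct sums of pairs from Theorem~\ref{thm:block}. By Theorem~\ref{thm:known}(i), a direct sum keeps the 2D-eigenvalues of its blocks. It acquires a new one only where a rising eigencurve of one block meets a falling eigencurve of another, so we must rule out such meetings.

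For (ii), order the points so that $t_1>\dots>t_N$. Use 2-by-2 blocks for the sets $\{P_i,P_{N+1-i}\}$, except that for odd $N$ the three middle points share one 3-by-3 block. Let $g_i$ be the eigencurve through $P_i$ in its block, and fix $R>\max|\mu_i|$. Since $|g_i'|\le\delta$, a small $\delta$ ensures that $g_1>\dots>g_N$ on $[-R,R]$. On $[R,\infty)$ the curves with $i\le\lceil N/2\rceil$ rise and the others fall, so the two groups move apart. On $(-\infty,-R]$ the curves with $i\le\lfloor N/2\rfloor$ fall and the others rise, so the two groups move apart as $\mu$ decreases. No rising curve meets a falling one.

For (iii), let $P_\pm=(\mu_\pm,t_\pm)$ be the highest and lowest points. Use one 3-by-3 block for $\{P_+,P,P_-\}$ for each other point $P\in S$. The top curves fall only on $\mu<\mu_+$, where they lie above height $t_+$. On this half-line the only rising curves are middle and bottom curves. They lie below $t_+$, because in every block $\lambda_3(\mu)<\lambda_2(\mu)<\lambda_2(\mu_+)<t_+$. Likewise, the bottom curves fall only on $\mu>\mu_-$, where they lie below $t_-$, while all top and middle curves lie above $t_-$. Again no rising curve meets a falling one.
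\end{proof}

For a set $S$ as in Theorem~\ref{thm:inverse}, let $\nu(S)$ be the least order of a Hermitian pair with $\Sigma(A,C)=S$. The order in (iii) is within two of the best bound that depends only on $N$.

\begin{proposition}\label{prop:3N}
Let $N\ge3$ and $S=\{(0,1),(0,-1),(1,0),(2,0),\dots,(N-2,0)\}$. Then $\nu(S)\ge3N-8$.
\end{proposition}

\begin{proof}
Let $\Sigma(A,C)=S$. No analytic eigencurve vanishes identically, since $S$ is finite. Thus $\phi(\mu)=\det(A-\mu C)=\prod_i\widetilde\lambda_i(\mu)$ is a nonzero polynomial of degree at most $n$. By Theorem~\ref{thm:known}(i), it vanishes at least twice at each of $j=1,\dots,N-2$. If it vanishes exactly twice at $j$, then either one analytic eigencurve has a double zero there, or two cross with slopes of opposite signs. In both cases some sorted eigencurve has a strict local extremum at $(j,0)$.

Suppose that $\lambda_k$ has a strict local minimum at $(j,0)$. Then $\lambda_k>0$ on $(0,\infty)\setminus\{j\}$. Otherwise $\lambda_k$ would have a local maximum with $\mu>0$ and positive height, and $S$ has no such point. If $\lambda_{k'}$ had a strict local minimum at $(j',0)$ with $j'\ne j$, we would get both $\lambda_k(j')>\lambda_{k'}(j')$ and $\lambda_k(j)<\lambda_{k'}(j)$. This is impossible for sorted eigencurves.

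So at most one of the points $(j,0)$ is a strict local minimum, and likewise at most one is a strict local maximum. At all the others $\phi$ vanishes at least three times. Therefore $n\ge3(N-2)-2$.
\end{proof}

\section{A trace inequality along chains}\label{sec:trace}

For real numbers $a<b$, define the continuous function
\[
\psi(c)=\begin{cases}\dfrac{a+c}{b+c},& c>-a,\\[6pt] 0,& c\le -a.\end{cases}
\]
Let $c_1\ge\dots\ge c_n$ be the eigenvalues of $C$. In this section $C$ need not be indefinite, and the points need not be 2D-eigenvalues.

\begin{theorem}\label{thm:trace}
Let $A,C$ be Hermitian, let $a<b$, and let $P_1,\dots,P_N$ be an $[a,b]$-chain. If $x_1,\dots,x_N$ are unit vectors with $(A-\mu_jC)x_j=t_jx_j$, then
\begin{equation}\label{eq:trace}
\sum_{j=1}^N\psi(x_j^HCx_j)\le\sum_{k=1}^n\psi(c_k).
\end{equation}
\end{theorem}

The vectors $x_j$ belong to different matrices, and there may be far more than $n$ of them. We will replace them by linear combinations that behave like an orthonormal system. This takes two propositions, in which $\circ$ is the entrywise product. The first is a form of the classical fact that the kernel $|v-v'|$ is conditionally negative definite.

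\begin{proposition}\label{prop:sign}
Let $v_1,\dots,v_N\in\mathbb R$ and $D=(|v_i-v_j|)$. If $Y\succeq0$ and $Yy=0$, then $y^H(D\circ Y)y\le0$.
\end{proposition}

\begin{proof}
For $s\in\mathbb R$, obtain $y_s$ from $y$ by setting to zero the entries with $v_i>s$. The set of $s$ for which exactly one of $v_i,v_j$ exceeds $s$ has length $|v_i-v_j|$. Hence
\[
y^H(D\circ Y)y=\int_{\mathbb R}2\real\bigl(y_s^HY(y-y_s)\bigr)\,ds=-2\int_{\mathbb R}y_s^HYy_s\,ds\le0.\qedhere
\]
\end{proof}

The second proposition is a matrix version of the obstacle decomposition in \cite{OSS}.

\begin{proposition}\label{prop:obstacle}
Let $D=(|v_i-v_j|)$ with distinct real $v_j$, and let $U$ be Hermitian with unit diagonal. There are matrices $Y,Z\succeq0$ such that
\begin{equation}\label{eq:obstacle}
U=2I-Z+D\circ Y,\qquad YZ=0.
\end{equation}
\end{proposition}

\begin{proof}
On the cone $Y\succeq0$, consider
\[
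J(Y)=\frac12\sum_{i,j}D_{ij}|Y_{ij}|^2+\tr\bigl((2I-U)Y\bigr)
=\tr Y+\sum_{i\ne j}\Bigl(\frac12D_{ij}|Y_{ij}|^2-\real(\overline{U_{ij}}\,Y_{ij})\Bigr).
\]
Each term of the last sum is bounded below, and $\tr Y\ge\|Y\|$. So $J$ attains its minimum at some $Y$. Put $Z=2I-U+D\circ Y$. The derivative of $J$ at $Y$ in a Hermitian direction $H$ is $\tr(ZH)$. The feasible directions $H=hh^H$ give $Z\succeq0$, and $H=\pm Y$ give $\tr(ZY)=0$. For positive semidefinite matrices this means $YZ=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Both sides of \eqref{eq:trace} are continuous in $b$, so we may assume that all $s_{ij}<b$. We may also discard the points with $x_j^HCx_j\le-a$, and assume that some point remains. Rescale the remaining vectors so that $x_j^H(bI+C)x_j=1$, and set
\[
X=[x_1,\dots,x_N],\qquad U=X^H(bI+C)X,\qquad V=X^H(aI+C)X.
\]
Then $U$ has unit diagonal, and $\tr V$ is the left side of \eqref{eq:trace}.

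Computing $x_i^HAx_j$ from the $i$th and from the $j$th eigenvalue equation gives
\[
(t_i-t_j)\,x_i^Hx_j+(\mu_i-\mu_j)\,x_i^HCx_j=0.
\]
So for $i\ne j$ we have $U_{ij}=(b-s_{ij})x_i^Hx_j$ and $V_{ij}=-(s_{ij}-a)x_i^Hx_j$. Put
\[
v_j=b\mu_j-t_j,\qquad u_j=t_j-a\mu_j,\qquad D=(|v_i-v_j|),\qquad E=(|u_i-u_j|).
\]
The chain condition says that $D_{ij}=(b-s_{ij})|\mu_i-\mu_j|>0$ and $E_{ij}=(s_{ij}-a)|\mu_i-\mu_j|$ for $i\ne j$. Therefore
\begin{equation}\label{eq:UV}
V_{ij}=-\frac{E_{ij}}{D_{ij}}\,U_{ij}\qquad(i\ne j).
\end{equation}
Take $Y,Z$ from Proposition~\ref{prop:obstacle}, and let $W=Z^{1/2}$. Since $YW=0$, Proposition~\ref{prop:sign} applies to both $D$ and $E$, and yields
\begin{equation}\label{eq:signs}
W(D\circ Y)W\preceq0,\qquad W(E\circ Y)W\preceq0.
\end{equation}
We now estimate $\tr(WVW)$ from both sides.

\emph{Lower bound.} By \eqref{eq:obstacle} we have $Z_{jj}=1$. Combining \eqref{eq:obstacle} with \eqref{eq:UV} gives
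\[
V_{ij}=\frac{E_{ij}}{D_{ij}}Z_{ij}-E_{ij}Y_{ij}\qquad(i\ne j).
\]
Hence, by \eqref{eq:signs},
\begin{equation}\label{eq:lower}
\tr(WVW)=\tr(VZ)=\tr V+\sum_{i\ne j}\frac{E_{ij}}{D_{ij}}|Z_{ij}|^2-\tr\bigl(W(E\circ Y)W\bigr)\ge\tr V.
\end{equation}

\emph{Upper bound.} By \eqref{eq:obstacle} and \eqref{eq:signs},
\[
WUW\preceq 2Z-Z^2\preceq I.
\]
Fix $k\le\min\{n,N\}$, and put $\theta=\psi(c_k)\in[0,1)$ and $T=(aI+C)-\theta(bI+C)$. The eigenvalues $a-\theta b+(1-\theta)c_i$ of $T$ are nonincreasing in $i$, and the $k$th is nonpositive. So $T$ has at most $k-1$ positive eigenvalues, and the same holds for $(XW)^HT(XW)$. Since
\[
WVW=\theta\,WUW+(XW)^HT(XW)\preceq\theta I+(XW)^HT(XW),
\]
the $k$th largest eigenvalue of $WVW$ is at most $\psi(c_k)$. The rank of $WVW$ is at most $n$, so it has at most $n$ positive eigenvalues. Thus $\tr(WVW)\le\sum_{k=1}^n\psi(c_k)$. Together with \eqref{eq:lower}, this proves \eqref{eq:trace}.
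\end{proof}

\begin{remark}
At a simple eigenvalue, $-x_j^HCx_j$ is the slope of the eigencurve. For points on a line of slope $a$, letting $b\downarrow a$ in \eqref{eq:trace} recovers the classical bound on the number of downward crossings by the number of positive eigenvalues of $aI+C$. At the other extreme, take $a=0$, multiply by $b$ and let $b\to\infty$. Along every nondecreasing chain we obtain
\[
\sum_{j=1}^N\max\{x_j^HCx_j,0\}\le\sum_{k=1}^n\max\{c_k,0\}.
\]
For orthonormal vectors this inequality is a consequence of Ky Fan's maximum principle \cite{Fan}. Here the monotonicity of the chain takes the place of orthogonality.
\end{remark}

\section{Number of 2D-eigenvalues on a chain}\label{sec:number}

\begin{theorem}\label{thm:count}
Let $\Sigma(A,C)$ contain an $[a,b]$-chain of $N$ points. If $0<a<b$, then
\begin{equation}\label{eq:count}
N\le\frac ba\sum_{k:\,c_k>-a}\frac{a+c_k}{b+c_k}<\frac ba\,n.
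\end{equation}
If $0<a=b$, then $N\le n$.
\end{theorem}

\begin{proof}
At a 2D-eigenvalue we can take $x_j^HCx_j=0$, and $\psi(0)=a/b$. So \eqref{eq:count} follows from Theorem~\ref{thm:trace} and $\psi<1$. The last claim follows by letting $b\downarrow a$.
\end{proof}

Note that $C$ may be singular, the eigenvalues may be multiple, and $\Sigma(A,C)$ may be infinite.

\begin{example}
Let $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $C=\diag(3,-1)$. The 2D-eigenvalues are $\pm(\sqrt3/6,\sqrt3/2)$, and their chord has slope $3$. For $b=3$ and $1\le a<3$, the middle term of \eqref{eq:count} is
\[
\frac3a\Bigl(\frac{a+3}6+\frac{a-1}2\Bigr)=2,
\]
so the first inequality is an equality.\hfill$\Box$
\end{example}

The next theorem gives extremal pairs of arbitrarily large order. Their 2D-eigenvalues come in small clusters. Each cluster is aligned with slope nearly $b$, and the clusters are strung along a line of slope $a$.

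\begin{theorem}\label{thm:sharp}
Let $0<a<b$, and let $p>r\ge1$ and $\ell\ge1$ be integers with $p/r<b/a$. Put
\[
L=\frac{(p-r)ab}{rb-pa},\qquad C=\diag(-aI_{p-r},\,LI_{\ell r}).
\]
The middle term of \eqref{eq:count} then equals $\ell p$. For every $\epsilon>0$ there is a real symmetric $A$ such that $\Sigma(A,C)$ contains an $[a-\epsilon,b+\epsilon]$-chain of $\ell p$ points.
\end{theorem}

\begin{proof}
We have $L>0$, and the definition of $L$ is equivalent to each of
\begin{equation}\label{eq:L}
\frac ba\cdot\frac{a+L}{b+L}=\frac pr,\qquad \frac{p-r}{b-a}+\frac r{b+L}=\frac pb.
\end{equation}
The first identity evaluates the middle term of \eqref{eq:count}.

\emph{One cluster.} Let $C_0=\diag(-aI_{p-r},LI_r)$ and $F=(bI+C_0)^{-1}\succ0$. By \eqref{eq:L}, $\tr F=p/b$. By the Schur--Horn theorem \cite{HJ}, there is a real orthogonal $Q$ such that all diagonal entries of $G=Q^TFQ$ equal $1/b$. With $X=F^{1/2}Q$ we have
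\[
X^TX=G,\qquad X^TC_0X=I-bG.
\]
The matrix $I-bG$ is nonsingular and has zero diagonal, so every row of $G$ has a nonzero off-diagonal entry. Hence each
\[
\kappa_j=\sum_{k\ne j}\frac{G_{jk}^2}{d_j-d_k}
\]
is a nonzero rational function of $(d_1,\dots,d_p)$. Choose distinct real $d_j$ for which all $\kappa_j\ne0$, and put $A_0=X^{-T}\diag(d_j)X^{-1}$. With $z=\lambda-b\mu$,
\[
X^T(A_0-\mu C_0-\lambda I)X=\diag(d_j)-zG-\mu I.
\]
In particular, $bd_j$ is a simple eigenvalue of $A_0-d_jC_0$. Apply second order perturbation theory \cite{Kato} to the eigenvalue $\mu$ of $\diag(d_j)-zG$ near $d_j$. It parametrizes the eigencurve of $(A_0,C_0)$ through $(d_j,bd_j)$ as
\[
\mu=d_j-z/b+\kappa_jz^2+O(z^3),\qquad \lambda=z+b\mu=bd_j+b\kappa_jz^2+O(z^3).
\]
So each of the $p$ points $(d_j,bd_j)$ is a strict local extremum of one of the sorted eigencurves $\lambda_1^0,\dots,\lambda_p^0$ of $(A_0,C_0)$.

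\emph{Many clusters.} Partition $A_0$ into blocks $A_{11},A_{12},A_{21},A_{22}$ conformally with $C_0$. Let
\[
B=\begin{bmatrix}A_{11}&A_{12}&\cdots&A_{12}\\ A_{21}&A_{22}&&\\ \vdots&&\ddots&\\ A_{21}&&&A_{22}\end{bmatrix},\qquad
A=(a+L)\diag(0_{p-r},I_r,2I_r,\dots,\ell I_r)+\delta B,
\]
where $B$ has $\ell$ copies of $A_{22}$ and $\delta>0$. For $i\in\{1,\dots,\ell\}$ and $\mu=i+\delta\xi$,
\[
A-\mu C-aiI=(a+L)\diag\bigl(0_{p-r},(1-i)I_r,\dots,(\ell-i)I_r\bigr)+\delta(B-\xi C).
\]
The first matrix on the right has $(\ell-i)r$ positive eigenvalues and a kernel of dimension $p$. The compression of $B-\xi C$ to this kernel is $A_0-\xi C_0$. First order perturbation theory for a multiple eigenvalue gives
\[
\lambda_{(\ell-i)r+k}(i+\delta\xi)=ai+\delta\lambda_k^0(\xi)+O(\delta^2),\qquad k=1,\dots,p,
\]
uniformly for bounded $\xi$. A strict local extremum persists under uniformly small continuous perturbations. So, as $\delta\to0$, the sorted eigencurves of $(A,C)$ have local extrema at points
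\[
P_{ij}=(i,ai)+\delta\,(d_j,bd_j)+o(\delta),\qquad 1\le i\le\ell,\quad 1\le j\le p.
\]
These are 2D-eigenvalues by Theorem~\ref{thm:known}(ii). The slope between two of them tends to $b$ if they have the same index $i$, and to $a$ otherwise. A sufficiently small $\delta$ gives the required chain.
\end{proof}

The matrix $C$ above is nonsingular, so these pairs have finitely many 2D-eigenvalues. For $K\ge1$, let $M(n,K)$ be the largest size of an $[a,Ka]$-chain in $\Sigma(A,C)$, over all $a>0$ and all pairs of order $n\ge2$.

\begin{corollary}\label{cor:M}
We have $M(n,K)\le Kn$, and for each fixed $K\ge1$,
\[
\lim_{n\to\infty}\frac{M(n,K)}n=K.
\]
Moreover, $M(n,K)\ge p(n-p+1)$ for every integer $p<K$ with $2\le p\le n$. In particular, $M(n,K)\ge\lfloor(n+1)^2/4\rfloor$ if $n\ge3$ and $K>(n+1)/2$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:count}. For $K=1$ it is attained, by Theorem~\ref{thm:inverse}(ii). For $K>1$, take integers with $1<p/r<K$. Apply Theorem~\ref{thm:sharp} with $a=1$, $p/r<b<K$ and small $\epsilon$, to get
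\[
M(p-r+\ell r,K)\ge\ell p.
\]
Appending a 1-by-1 block shows that $M(n,K)$ is nondecreasing in $n$. Hence $\liminf_n M(n,K)/n\ge p/r$, and we let $p/r\uparrow K$. For the remaining claims take $r=1$, and then $p=\lfloor(n+1)/2\rfloor$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The least order of a realization}

\begin{corollary}\label{cor:order}
Let $S$ be an $[a,b]$-chain of $N\ge2$ points, with $0<a\le b$. Then
\[
\frac ab\,N\le\nu(S)\le N.
\]
The lower bound holds for the order of every pair with $S\subseteq\Sigma(A,C)$. If $b/a<N/(N-1)$, then $\nu(S)=N$.
\end{corollary}

\begin{proof}
The heights are distinct, so Theorem~\ref{thm:inverse}(ii) gives the upper bound. The lower bound is Theorem~\ref{thm:count}. It exceeds $N-1$ when $b/a<N/(N-1)$.
\end{proof}

The configurations whose chord slopes are positive, with largest-to-smallest ratio below $N/(N-1)$, form a nonempty open subset of $(\mathbb R^2)^N$. Hence the order $N$ in Theorem~\ref{thm:inverse}(ii) cannot be lowered, even for points in general position and even if additional 2D-eigenvalues are allowed. A linear lower bound also survives perturbations that do not shrink with $N$.

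\begin{example}
Move each of the points $(j,j)$, $j=1,\dots,N$, by at most $1/10$ in each coordinate. The result is a $[2/3,3/2]$-chain. Every Hermitian pair that has these points among its 2D-eigenvalues therefore has order at least $4N/9$.\hfill$\Box$
\end{example}

\subsection{Distance to instability}

The distance to instability of a stable matrix $\widehat A\in\mathbb C^{m\times m}$ is the minimum of $\sigma(\mu)=\sigma_{\min}(\widehat A-\mu{\tt i}I)$ over real $\mu$ \cite{VL}. As in \cite{SLB}, $\sigma$ is the sorted eigencurve $\lambda_m$ of the pair
\[
A=\begin{bmatrix}0&\widehat A\\ \widehat A^H&0\end{bmatrix},\qquad C=\begin{bmatrix}0&{\tt i}I\\ -{\tt i}I&0\end{bmatrix}.
\]
It is shown there that $\sigma$ has finitely many local minima. We obtain a linear bound for those that improve on one another at a definite rate.

\begin{corollary}
Let $0<a<1$, and let $\mu_1<\dots<\mu_N$ be local minimizers or maximizers of $\sigma$ such that
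\[
\sigma(\mu_j)-\sigma(\mu_{j+1})\ge a(\mu_{j+1}-\mu_j),\qquad j=1,\dots,N-1.
\]
Then $N\le\dfrac{1+a}{2a}\,m$. The same holds if the values increase at rate at least $a$.
\end{corollary}

\begin{proof}
The function $\sigma$ is 1-Lipschitz. So, after replacing $(\mu,C)$ by $(-\mu,-C)$ if necessary, the points form an $[a,1]$-chain of 2D-eigenvalues. Both $C$ and $-C$ have the eigenvalues $1$ and $-1$, each $m$ times. Now apply \eqref{eq:count} with $b=1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We characterized the finite sets that occur as the 2D-eigenvalues of a Hermitian pair. We determined the worst-case order exactly for points of distinct heights, and to within two in general. The lower bound for distinct heights comes from a trace inequality along chains, which limits the number of 2D-eigenvalues on an $[a,b]$-chain with $a>0$ to $(b/a)n$, with an optimal constant.

We have not determined $\nu(S)$ for an arbitrary set $S$. In particular, its growth for $N$ independent uniform points in a square remains open. So does the exact value of $M(n,K)$ when $K$ is comparable to $n$.

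\end{document}
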